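# A short proof of the regularization property of the adaptive Nesterov momentum method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jin proved that his adaptive Nesterov momentum method, stopped by the discrepancy principle, regularizes nonlinear ill-posed problems in Banach spaces. We give a short proof of this theorem under its original hypotheses. These include a $p$-convex penalty, a uniformly smooth data space, a local tangential cone condition, and momentum coefficients capped by a constant less than one. The proof rests on one identity for the difference of two consecutive Bregman distances. Evaluated at a solution, it gives monotonicity. Evaluated at a later iterate, it gives strong convergence. Both versions of the method are treated together, and no general convergence criterion is needed. The same identity shows that the cap can be dropped when the method is run with a strict overestimate of the tangential cone constant.

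**Keywords:** ill-posed inverse problems, adaptive Nesterov momentum method, discrepancy principle, Bregman distance

## 1. Introduction

The solutions of an ill-posed problem do not depend continuously on the data. An iterative solver must therefore be stopped early, and one has to prove that its output approaches a solution as the noise vanishes. We study this question for the equation

$$F(x)=y, \tag{1}$$

where $F:\operatorname{dom}(F)\subset X\to Y$ acts between real Banach spaces. Prior information is expressed by a $p$-convex penalty $\mathcal R$ and an initial pair $\xi_0\in\partial\mathcal R(x_0)$. The preferred solution $x^\dagger$ is the one nearest to $x_0$ in Bregman distance:

$$D_{\mathcal R}^{\xi_0}(x^\dagger,x_0)=\min\{D_{\mathcal R}^{\xi_0}(x,x_0):F(x)=y\}. \tag{2}$$

Only data $y^\delta$ with $\|y^\delta-y\|\le\delta$ are given.

Nonlinear Landweber iteration was analyzed by Hanke, Neubauer and Scherzer [5], and with convex penalties by Jin and Wang [10]. A Nesterov-type acceleration was proposed in [7]. The two-point gradient methods of [6, 17] obtain convergence by imposing a condition on the momentum coefficient, which can be enforced by backtracking. Following the adaptive heavy ball method of [9], Jin [8] found explicit step-sizes $\alpha_k$ and momentum coefficients $\beta_k$ for the iteration

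$$\begin{aligned}
\theta_{k+1}&=\xi_k-\alpha_kL(x_k)^*J_s^Y\big(F(x_k)-y^\delta\big),\\
\xi_{k+1}&=\theta_{k+1}+\beta_k(\theta_{k+1}-\theta_k),\\
x_{k+1}&=\arg\min_{x\in X}\{\mathcal R(x)-\langle\xi_{k+1},x\rangle\}.
\end{aligned} \tag{3}$$

Here $L(x)$ is a linearization of $F$ and $J_s^Y$ is a duality mapping. His main result [8, theorems 4.5 and 4.6] assumes a local tangential cone condition and a uniform cap $\beta_k\le\beta<1$. It states that the iterates selected by the discrepancy principle converge to a solution as $\delta\to0$. The method has since been applied to impedance tomography [18], and a related stochastic method is studied in [4].

The proof in [8] is the only one we know. After monotonicity has been established, it proceeds as follows.

- Convergence for exact data is deduced from a general criterion [10, proposition 3.6]. To verify the criterion, the residuals are perturbed, the momentum is expanded in all previous gradients, and the resulting double sums are split and estimated.
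- Stability is proved by a simultaneous induction on eight sequences.
- Bounded and unbounded stopping indices are treated separately.

The details are given there for Hilbert $X$ and $p=2$, and the general case is left as an adaptation.

In this paper we combine the momentum vector and the auxiliary scalar of the algorithm into a single affine function $w_k$. The gradient step defines a second affine function $h_k$. Writing $D_k(z)=D_{\mathcal R}^{\xi_k}(z,x_k)$, we obtain

$$w_{k+1}=\beta_k(w_k+h_k),\qquad D_k-D_{k+1}=c_k+h_k+w_{k+1},$$

with a constant $c_k>0$. At a solution all the $h_k$ are nonnegative, so the distances decrease. At an iterate $x_n$ whose residual is the smallest so far, the right-hand side has a summable upper bound. Since $D_n(x_n)=0$, telescoping bounds $D_l(x_n)$ by the tail of a convergent series. This replaces both the criterion and the double sums. Stability is needed only for the pair $(\xi_k,w_k)$, and the final limit requires no cases. Theorem 4.3 contains both of Jin's theorems. Theorem 4.4 removes the cap on $\beta_k$ when the algorithm strictly overestimates the cone constant.

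Several ingredients come from earlier work. The order of the argument (monotonicity, exact data, stability) and the comparison with an iterate of smallest residual go back to [5]. They are used in [8, 10], and recently in [3] for an Anderson-type method in Hilbert spaces. The lower bounds in lemma 3.2 and the treatment of vanishing momentum in lemma 4.2 are arguments of [8], proved again here. Half-spaces derived from the cone condition appear in [15]. Recursive aggregation of affine functions is a device of bundle methods [11], and it has been linked to momentum in [13, 14]. A related scalar recursion for linear systems appears in [12]. Our contribution is to use the identity above in both directions, which makes the convergence proof direct.

Section 2 lists the textbook facts we use, which are the only results quoted without proof. Section 3 states the method, derives the identity and proves termination. Section 4 proves convergence.

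## 2. Preliminaries

Let $Y$ be uniformly smooth and $s>1$. For each $r\in Y$ there is exactly one $J_s^Y(r)\in Y^*$ with

$$\|J_s^Y(r)\|=\|r\|^{s-1},\qquad \langle J_s^Y(r),r\rangle=\|r\|^s,$$

and $J_s^Y$ is norm-to-norm continuous [2].

Let $p>1$ and $q=p/(p-1)$, so that $(p-1)(q-1)=1$. A function $\mathcal R:X\to(-\infty,\infty]$ is *$p$-convex with constant $\sigma>0$* if

$$\mathcal R(\lambda z+(1-\lambda)x)+\sigma\lambda(1-\lambda)\|z-x\|^p\le\lambda\mathcal R(z)+(1-\lambda)\mathcal R(x)$$

for $x,z\in\operatorname{dom}(\mathcal R)$ and $0\le\lambda\le1$. For $\xi\in\partial\mathcal R(x)$, dividing by $\lambda$ and letting $\lambda\to0$ bounds the Bregman distance from below:

$$D_{\mathcal R}^{\xi}(z,x):=\mathcal R(z)-\mathcal R(x)-\langle\xi,z-x\rangle\ge\sigma\|z-x\|^p. \tag{4}$$

Suppose that $\mathcal R$ is also proper and lower semi-continuous. Then its conjugate $\mathcal R^*$ is finite and Fréchet differentiable on $X^*$. The point $x=\nabla\mathcal R^*(\xi)$ lies in $X$ and is the unique minimizer of $\mathcal R-\langle\xi,\cdot\rangle$, that is, the unique point with $\xi\in\partial\mathcal R(x)$ [16, section 3.5]. In particular,

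$$D_{\mathcal R}^{\xi}(z,x)=\mathcal R(z)+\mathcal R^*(\xi)-\langle\xi,z\rangle. \tag{5}$$

If also $x'=\nabla\mathcal R^*(\xi')$, adding two copies of (4) gives $\|x'-x\|\le(\|\xi'-\xi\|/2\sigma)^{q-1}$. Integrating this bound along the segment from $\xi$ to $\xi'$ yields

$$D_{\mathcal R}^{\xi'}(x,x')=\mathcal R^*(\xi')-\mathcal R^*(\xi)-\langle\xi'-\xi,x\rangle\le\frac{\|\xi'-\xi\|^q}{q(2\sigma)^{q-1}}. \tag{6}$$

The slope of a continuous affine function $h:X\to\mathbb R$ is denoted by $\nabla h\in X^*$. Convergence of such functions means norm convergence of the pairs $(\nabla h,h(0))$.

## 3. The adaptive Nesterov momentum method

Let $B=\{x\in X:\|x-x_0\|\le2\rho\}$. The following hypotheses are those of [8]. They are in force for the rest of the paper.

**Assumption 1.** The penalty $\mathcal R$ is proper, lower semi-continuous and $p$-convex with constant $\sigma$, and $\xi_0\in\partial\mathcal R(x_0)$.

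**Assumption 2.**

1. $X$ is a Banach space and $Y$ is a uniformly smooth Banach space.
2. The radius $\rho>0$ is such that $B\subset\operatorname{dom}(F)$ and some solution $\bar x$ of (1) satisfies $D_{\mathcal R}^{\xi_0}(\bar x,x_0)\le\sigma\rho^p$.
3. The bounded linear operators $L(x):X\to Y$ depend continuously on $x\in B$ and satisfy $\|L(x)\|\le M$ for some $M>0$. For some $0\le\eta<1$,

$$\|F(z)-F(x)-L(x)(z-x)\|\le\eta\|F(z)-F(x)\|,\qquad x,z\in B. \tag{7}$$

By (7), $F$ is Lipschitz on $B$ with constant $M/(1-\eta)$. We write $S$ for the set of solutions of (1) in $B\cap\operatorname{dom}(\mathcal R)$. By (4), $\|\bar x-x_0\|\le\rho$, so $\bar x\in S$.

In this section $\delta\ge0$ is fixed and omitted from the notation for the iterates. The case $\delta=0$, $y^0=y$ is included.

**Algorithm 1** (Jin [8]). Choose $\tau>(1+\eta)/(1-\eta)$, $s>1$, $\mu_1\in(0,\infty]$ and caps $\hat\beta_k\in(0,\infty]$. Start with $\theta_0=\xi_0$, $x_{-1}=x_0$, $m_0=0$ and $\beta_{-1}=\tilde\gamma_0=0$. For $k=0,1,\dots$ proceed as follows.

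(i) Put $r_k=F(x_k)-y^\delta$. If $\|r_k\|\le\tau\delta$, set $k_\delta=k$ and stop.

(ii) Put $g_k=L(x_k)^*J_s^Y(r_k)$ and $d_k=\big((1-\eta)\|r_k\|-(1+\eta)\delta\big)\|r_k\|^{s-1}$, and let

$$\alpha_k=\min\left\{\frac{\nu\,d_k^{p-1}}{\|g_k\|^p},\ \mu_1\|r_k\|^{p-s}\right\}. \tag{8}$$

(iii) Put $\theta_{k+1}=\xi_k-\alpha_kg_k$, $m_{k+1}=\theta_{k+1}-\theta_k$ and

$$\tilde\gamma_{k+1}=\beta_{k-1}\big(\tilde\gamma_k+\langle m_k,x_k-x_{k-1}\rangle\big)-\alpha_kd_k. \tag{9}$$

(iv) If $m_{k+1}=0$, put $\beta_k=0$. Otherwise let

$$\beta_k=\min\left\{\left(\frac{\max\{N_k,0\}}{\|m_{k+1}\|^q}\right)^{p-1},\ \hat\beta_k\right\}. \tag{10}$$

(v) Put $\xi_{k+1}=\theta_{k+1}+\beta_km_{k+1}$ and $x_{k+1}=\nabla\mathcal R^*(\xi_{k+1})$.

If the iteration never stops, set $k_\delta=\infty$. There are two choices of $\nu$ and $N_k$.

- **Version H** ($X$ is a Hilbert space and $p=2$). Take $0<\mu_0<4\sigma$ and
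$$\nu=\mu_0,\qquad N_k=\alpha_k\langle g_k,m_{k+1}\rangle-2\sigma\tilde\gamma_{k+1}.$$
- **Version G** (general case). Take $0<\mu_0<2\sigma$ and $t>1$. With $t'=t(t^{p-1}-1)^{1-q}$, let
$$\nu=\mu_0(q/t)^{p-1},\qquad N_k=-(2\sigma)^{q-1}\tilde\gamma_{k+1}/t'.$$

These are algorithms 1 and 2 of [8]. The convention for $m_{k+1}=0$ is stated there for the first, and we use it for both.

Write $D_k(z)=D_{\mathcal R}^{\xi_k}(z,x_k)$ and $a_k=\alpha_k\|r_k\|^s$. Our analysis is carried out in terms of the affine functions

$$h_k(z)=\alpha_k\big(\langle g_k,x_k-z\rangle-d_k\big),\qquad w_k(z)=\beta_{k-1}\big(\tilde\gamma_k+\langle m_k,z-x_{k-1}\rangle\big).$$

Note that $w_0=0$.

**Lemma 3.1.** *If step $k$ is completed, then*

$$w_{k+1}=\beta_k(w_k+h_k),\qquad \xi_{k+1}=\xi_k+\nabla(h_k+w_{k+1}). \tag{11}$$

*Moreover, with $c_k:=\alpha_kd_k-\beta_k\tilde\gamma_{k+1}-D_{k+1}(x_k)$,*

$$D_k(z)-D_{k+1}(z)=c_k+h_k(z)+w_{k+1}(z),\qquad z\in\operatorname{dom}(\mathcal R). \tag{12}$$

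*Proof.* Since $\xi_k=\theta_k+\beta_{k-1}m_k$, the function $w_k+h_k$ has slope $\beta_{k-1}m_k-\alpha_kg_k=m_{k+1}$. By (9), its value at $x_k$ is $\tilde\gamma_{k+1}$. Thus

$$(w_k+h_k)(z)=\tilde\gamma_{k+1}+\langle m_{k+1},z-x_k\rangle. \tag{13}$$

Together with $\xi_{k+1}-\xi_k=-\alpha_kg_k+\beta_km_{k+1}$, this proves (11). Both sides of (12) are affine with slope $\xi_{k+1}-\xi_k$, and they agree at $x_k$ by the definition of $c_k$. ∎

**Lemma 3.2.** *Suppose that $x_k\in B$ and $\|r_k\|>\tau\delta$. Then $g_k\ne0$, so step $k$ can be completed, and:*

*(a) $h_k\ge0$ on $S$;*

*(b) $h_k(z)\le4a_k$ for every $z\in B$ with $\|F(z)-y^\delta\|\le\|r_k\|$;*

*(c) $c_k\ge C_0a_k\ge C_1\|r_k\|^p$, with $C_0,C_1>0$ independent of $k$ and $\delta$.*

*Proof.* Put $\kappa=1-\eta-(1+\eta)/\tau>0$. Then $d_k\ge\kappa\|r_k\|^s>0$. Let $z\in B$ and $e=\|F(z)-y^\delta\|$. By (7),

$$\|L(x_k)(x_k-z)-r_k\|\le\eta(\|r_k\|+e)+e.$$

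Pairing with $J_s^Y(r_k)$ gives

$$\big|\langle g_k,x_k-z\rangle-\|r_k\|^s\big|\le\big(\eta\|r_k\|+(1+\eta)e\big)\|r_k\|^{s-1}. \tag{14}$$

For $z\in S$ we have $e\le\delta$, so $\langle g_k,x_k-z\rangle\ge d_k>0$. This proves $g_k\ne0$ and (a). If $e\le\|r_k\|$, then $\langle g_k,x_k-z\rangle\le4\|r_k\|^s$, which proves (b).

For (c), the rules (8) and (10) imply

$$\|\alpha_kg_k\|^q\le\nu^{q-1}\alpha_kd_k,\qquad \|\beta_km_{k+1}\|^q\le\beta_kN_k.$$

We apply (6) to $\xi_{k+1}-\xi_k=\beta_km_{k+1}-\alpha_kg_k$. In version H, expanding the square gives

$$D_{k+1}(x_k)\le\frac{\|\alpha_kg_k\|^2+\|\beta_km_{k+1}\|^2-2\beta_kN_k}{4\sigma}-\beta_k\tilde\gamma_{k+1}\le\frac{\mu_0}{4\sigma}\alpha_kd_k-\beta_k\tilde\gamma_{k+1}.$$

In version G, the weights $t^{1-p}$ and $(t')^{1-p}$ sum to one. Convexity therefore gives $(u+v)^q\le tu^q+t'v^q$ for $u,v\ge0$, and

$$D_{k+1}(x_k)\le\frac{t\nu^{q-1}\alpha_kd_k+t'\beta_kN_k}{q(2\sigma)^{q-1}}\le\Big(\frac{\mu_0}{2\sigma}\Big)^{q-1}\alpha_kd_k-\beta_k\tilde\gamma_{k+1}.$$

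The last step uses $\beta_kN_k\ge0$ and $q>1$.

In both versions, $c_k\ge(1-\omega)\alpha_kd_k\ge(1-\omega)\kappa a_k$ with a fixed $\omega<1$. Finally, (8) and $\|g_k\|\le M\|r_k\|^{s-1}$ give $a_k\ge\min\{\nu\kappa^{p-1}M^{-p},\mu_1\}\|r_k\|^p$. ∎

**Theorem 3.3.** *Under assumptions 1 and 2, algorithm 1 is well defined and its iterates lie in $B$. For each $z\in S$ the sequence $D_k(z)$ is nonincreasing, and*

$$\sum_{k<k_\delta}c_k\le\sigma\rho^p. \tag{15}$$

*If $\delta>0$, then $k_\delta<\infty$.*

*Proof.* Suppose that $x_0,\dots,x_k$ lie in $B$ and none of them meets the stopping rule. By lemma 3.2(a), $h_0,\dots,h_k$ are nonnegative on $S$. By (11), so are $w_1,\dots,w_{k+1}$. Hence (12) gives $D_{i+1}\le D_i-c_i$ on $S$ for $i\le k$. In particular,

$$\sigma\|\bar x-x_{k+1}\|^p\le D_{k+1}(\bar x)\le\sigma\rho^p-\sum_{i=0}^kc_i.$$

Since $c_i>0$ and $\|\bar x-x_0\|\le\rho$, we get $x_{k+1}\in B$. Induction proves the first assertions and (15). For $\delta>0$, every term in (15) is at least $C_1(\tau\delta)^p$, so there are finitely many terms. ∎

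## 4. Convergence analysis

From now on, quantities computed from noisy data carry the superscript $\delta$. Those without it belong to the run with $\delta=0$, whose stopping index is $k_0\le\infty$. To identify the limit we use the condition

$$\text{there is }\hat x\in S\text{ such that }\ker L(\hat x)\subset\ker L(x)\text{ for all }x\in B. \tag{16}$$

### 4.1. The method with exact data

**Theorem 4.1.** *Let assumptions 1 and 2 hold and let $\beta:=\sup_k\hat\beta_k<1$. Then there is $x^*\in S$ with $\inf_kD_k(x^*)=0$, where $k$ ranges over the integers $0\le k\le k_0$. Under (16), $x^*$ is the unique solution of (2).*

*Proof.* If $k_0<\infty$, take $x^*=x_{k_0}$. Suppose that $k_0=\infty$. By (15) and lemma 3.2(c), the series $\sum c_k$ and $\sum a_k$ converge, and $0<\|r_k\|\to0$. Hence there are infinitely many *record indices*, meaning indices $n$ with $\|r_n\|\le\|r_k\|$ for all $k\le n$.

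Define a scalar counterpart of (11) by

$$b_0=0,\qquad b_{k+1}=\beta_k(b_k+a_k). \tag{17}$$

Summation gives $(1-\beta)\sum_{k\le n}b_k\le\beta\sum_ka_k$ for every $n$, so $\sum b_k<\infty$.

Let $n$ be a record index. Lemma 3.2(b) gives $h_k(x_n)\le4a_k$ for all $k<n$. Comparing (11) with (17), we obtain $w_{k+1}(x_n)\le4b_{k+1}$ for all $k<n$. Now sum (12) at $z=x_n$ over $l\le k<n$. Since $D_n(x_n)=0$,

$$D_l(x_n)\le\varepsilon_l:=\sum_{k\ge l}(c_k+4a_k+4b_{k+1})\qquad\text{for all }l\le n. \tag{18}$$

The numbers $\varepsilon_l$ decrease to zero and do not depend on $n$.

Given $l\le j$, choose a record index $n\ge j$. By (4) and (18), both $x_l$ and $x_j$ lie within $(\varepsilon_l/\sigma)^{1/p}$ of $x_n$. Thus $(x_k)$ is a Cauchy sequence. Its limit $x^*$ lies in $B$, and $F(x^*)=y$ by continuity. Since $D_l$ is lower semi-continuous, letting $n\to\infty$ through record indices in (18) gives $D_l(x^*)\le\varepsilon_l$. Hence $x^*\in S$ and $D_l(x^*)\to0$.

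Now assume (16), with $k_0$ finite or infinite, and let $z\in S$. By (7), both $z-\hat x$ and $x^*-\hat x$ lie in $\ker L(\hat x)$. Therefore every $g_i$ annihilates $z-x^*$. So does $\xi_k-\xi_0$, which is a linear combination of the $g_i$ by (11). Consequently

$$D_0(z)-D_0(x^*)=D_k(z)-D_k(x^*)\ge\sigma\|z-x_k\|^p-D_k(x^*).$$

Taking $k=k_0$, or letting $k\to\infty$, gives $D_0(z)\ge D_0(x^*)+\sigma\|z-x^*\|^p$. Thus $x^*$ is the unique minimizer of $D_0$ on $S$. Any solution $z\notin S$ has $D_0(z)>\sigma\rho^p\ge D_0(\bar x)$ by (4), so $x^*$ is the unique solution of (2). ∎

### 4.2. Stability and regularization property

Fix any family of data with $\|y^\delta-y\|\le\delta$.

**Lemma 4.2.** *Let assumptions 1 and 2 hold and let all caps $\hat\beta_k$ be finite. For every integer $0\le k\le k_0$, we have $k\le k_\delta$ for all small $\delta$, and $(\xi_k^\delta,w_k^\delta)\to(\xi_k,w_k)$ as $\delta\to0$.*

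*Proof.* The case $k=0$ is trivial. Assume the assertion for some $k<k_0$. Continuity of $\nabla\mathcal R^*$ and $F$ gives $x_k^\delta\to x_k$ and $r_k^\delta\to r_k\ne0$. Hence $k+1\le k_\delta$ for small $\delta$. Also $g_k^\delta\to g_k\ne0$, so $\alpha_k^\delta\to\alpha_k$ and $h_k^\delta\to h_k$. By (13), the quantities $m_{k+1}^\delta$, $\tilde\gamma_{k+1}^\delta$ and $N_k^\delta$ converge to their exact-data values.

In view of (11), it remains to show that

$$\beta_k^\delta(w_k^\delta+h_k^\delta)\to\beta_k(w_k+h_k).$$

If $m_{k+1}\ne0$, this follows from (10). If $m_{k+1}=0$, then $w_k+h_k$ is the constant $\tilde\gamma_{k+1}$, which is nonnegative because $w_k+h_k\ge0$ on $S$. If this constant is positive, then $N_k<0$, so $\beta_k^\delta=0=\beta_k$ for small $\delta$. If it is zero, then $w_k^\delta+h_k^\delta\to0$ while $0\le\beta_k^\delta\le\hat\beta_k<\infty$. ∎

We can now prove the main result.

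**Theorem 4.3.** *Let assumptions 1 and 2 hold. Consider either version of algorithm 1, with parameters as specified there and $\sup_k\hat\beta_k<1$. Then $k_\delta$ is finite for every $\delta>0$. There is a solution $x^*\in B\cap\operatorname{dom}(\mathcal R)$ of (1), independent of the noisy data, such that*

$$\lim_{\delta\to0}D_{\mathcal R}^{\xi_{k_\delta}^\delta}\big(x^*,x_{k_\delta}^\delta\big)=0\qquad\text{and}\qquad\lim_{\delta\to0}\|x_{k_\delta}^\delta-x^*\|=0.$$

*Under (16) we have $x^*=x^\dagger$. This holds in particular if $\operatorname{Ran}(L(x)^*)\subset\overline{\operatorname{Ran}(L(x^\dagger)^*)}$ for all $x\in B$.*

*Proof.* Finiteness of $k_\delta$ is part of theorem 3.3. Take $x^*$ from theorem 4.1 and fix an integer $0\le k\le k_0$. By monotonicity, lemma 4.2 and (5),

$$\limsup_{\delta\to0}D_{k_\delta}^\delta(x^*)\le\lim_{\delta\to0}D_k^\delta(x^*)=D_k(x^*).$$

The infimum of the right-hand side over $k$ is zero. This proves the first limit, and (4) gives the second.

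Under (16), theorem 4.1 shows that $x^*=x^\dagger$. Finally, a solution $x^\dagger$ of (2) belongs to $S$ because $D_0(x^\dagger)\le\sigma\rho^p$. Taking annihilators in the range inclusion gives (16) with $\hat x=x^\dagger$. ∎

With a little slack in the cone condition, identity (12) controls the momentum without any cap.

**Theorem 4.4.** *Let assumptions 1 and 2 hold. Suppose that (7) also holds with a constant $\eta_0\in[0,\eta)$, where $\eta$ is the value used in algorithm 1. Then all conclusions of theorem 4.3 hold for arbitrary caps $\hat\beta_k\in(0,\infty]$.*

*Proof.* Restrictions on the caps were used twice: to prove $\sum b_k<\infty$ in theorem 4.1, and to treat the case $w_k+h_k\equiv0$ in lemma 4.2.

For exact data, (14) with $\eta_0$ in place of $\eta$ gives $h_k(\bar x)\ge(\eta-\eta_0)a_k>0$ for $k<k_0$. Since $w_k(\bar x)\ge0$, the case $w_k+h_k\equiv0$ does not occur. Comparing (11) with (17) gives $w_k(\bar x)\ge(\eta-\eta_0)b_k$. Summing (12) at $\bar x$, we conclude that

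$$(\eta-\eta_0)\sum_{k<k_0}b_{k+1}\le\sum_{k<k_0}w_{k+1}(\bar x)\le D_0(\bar x)<\infty.$$

The rest of the proof is unchanged. ∎

**Remark 4.5.** For bounded linear $F$ and $L(x)=F$, one has $\eta_0=0$. Running the method with any $\eta\in(0,1)$ and $\tau>(1+\eta)/(1-\eta)$ therefore permits the Nesterov-type caps $\hat\beta_k=(k+1)/(k+2)$, or no caps at all. The slack plays a role similar to that of an interior point in the classical strong convergence theorem for Fejér monotone sequences [1, chapter 5]. We do not know whether the cap can be removed without such slack.
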